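\documentclass[11pt, a4paper]{amsart}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[margin=0.96in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\As}{As}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Bobkov's inequality in every codimension]{Bobkov's inequality in every codimension: dimension-free stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov's inequality compares the Gaussian area of the graph of a real function with the Gaussian volume that it bounds. We prove a quantitative version for integral cycles of finite Gaussian area in any dimension and codimension, including graphs of vector-valued maps. The deficit controls the quadratic excess from an affine plane and, when the filling volume is at most $1/2$, the squared filling distance to a plane. The constants depend neither on the dimension nor on the codimension. In codimension at least two, the exponents and the order of the constants for small volumes are optimal.
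\end{abstract}
\maketitle

\section{Bobkov's inequality and its stability}

Let $\gamma^n$ be the standard Gaussian measure on $\R^n$, let $\varphi$ and $\Phi$ be the density and the distribution function of $\gamma^1$, and put $I=\varphi\circ\Phi^{-1}$. Bobkov \cite{Bob} proved that
\begin{align}\label{bob}
\int_{\R^n}\sqrt{I^2(f)+|\nabla f|^2}\,d\gamma^n\ \ge\ I\Big(\int_{\R^n}f\,d\gamma^n\Big)
\end{align}
for smooth $f:\R^n\to[0,1]$. This is the functional form of the Gaussian isoperimetric inequality \cite{Bor,ST}. It also has proofs by semigroups \cite{BL}, by martingales \cite{BM} and by optimal control \cite{BI}. The last of these, due to Barthe and Ivanisvili, shows that the $C^1$ optimizers with values in $(0,1)$ are the functions $\Phi\circ h$ with $h$ affine. Carlen and Kerce \cite{CK} had found all the optimizers of bounded variation. After the works \cite{CFMP,MN,El}, the sharp dimension-free stability estimate was obtained by Barchiesi, Brancolini and Julin \cite{BBJ}.

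These results concern hypersurfaces: if $f=\Phi\circ h$, the left side of \eqref{bob} is a multiple of the Gaussian area of the graph of $h$. For Lebesgue measure, Almgren \cite{Alm} extended the sharp isoperimetric inequality to every codimension. B\"ogelein, Duzaar and Fusco \cite{BDF} proved its stability, with a constant depending on the dimension and the codimension. Here we prove stability in Gauss space in every codimension, with constants depending on neither.

Fix $n,m\ge1$ and put $N=n+m$. For a locally integer rectifiable $k$-current $S$ in $\R^N$, with mass measure $\|S\|$ and orienting unit $k$-vector $\vec S$ (see \cite{Sim}), set
\[
d\gamma_S=(2\pi)^{-k/2}e^{-|x|^2/2}\,d\|S\|,\qquad F(S)=\gamma_S(\R^N).
\]
A \emph{cycle} is such a current $T$ with $k=n$ and $\partial T=0$. Its \emph{filling volume} is
\[
V(T)=\inf\{F(S):\ S\text{ locally integer rectifiable},\ \partial S=T\}.
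\]
A \emph{plane} is an oriented affine $n$-plane $L$ of multiplicity one. If $L$ is at distance $a$ from the origin, then $F(L)=e^{-a^2/2}$ and, as we check below, $V(L)=\Phi(-a)$. For a cycle $T\neq0$ we therefore define $a=a(T)\ge0$ and the deficit by
\[
\Phi(-a)=v:=\min\{V(T),\tfrac12\},\qquad \Def(T)=F(T)-e^{-a^2/2}=F(T)-\sqrt{2\pi}\,I(v).
\]
We measure the distance to planes by the excess and, if $V(T)\le\frac12$, by the asymmetry:
\[
\Exc(T)=\inf_L\int\Big(|\vec T-\vec L|^2+\min\{1,\dist^2(x,L)\}\Big)d\gamma_T,\qquad
\As(T)=\inf_{L:\,V(L)=V(T)}V(T-L).
\]

\begin{theorem}\label{main}
There is a universal constant $C$ such that, for all $n,m\ge1$ and every cycle $T\ne0$ with $F(T)<\infty$,
\begin{align}\label{exc}
\Exc(T)\le C(1+a^2)\Def(T).
\end{align}
In particular $\Def(T)\ge0$. The deficit vanishes if and only if $T$ is a plane. If $V(T)\le\frac12$, then also
\begin{align}\label{asy}
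\As(T)^2\le C(1+a^2)\,e^{-a^2/2}\Def(T).
\end{align}
For every $n\ge1$, $m\ge2$ and $a_0\ge1$ there is a sequence of smooth nonflat graphs, with $a\to a_0$ and $\Def\to0$, for which \eqref{exc} and \eqref{asy} hold in the reverse direction with a positive universal constant in place of $C$.
\end{theorem}

If $T$ is the graph of a $C^1$ map $h:\R^n\to\R^m$ and $F(T)<\infty$, then \eqref{exc} reads
\[
\int_{\R^n}\varphi(|h|)\sqrt{\det\big(\mathrm{Id}+(\nabla h)^{\top}\nabla h\big)}\,d\gamma^n\ \ge\ I(v)+\frac{c\,\Exc(T)}{1+\Phi^{-1}(v)^2}
\]
with a universal $c>0$. When $m=1$ and $f=\Phi\circ h$, the constancy theorem shows that $v$ is the smaller of $\int f\,d\gamma^n$ and $1-\int f\,d\gamma^n$. We recover \eqref{bob} and its optimizers; values in $[0,1]$ are reached by approximation. Apart from the height term in the excess, the case $m=1$ of \eqref{exc} and \eqref{asy} is the result of \cite{BBJ}. The contribution of this paper is the pair of estimates for $m\geq2$, together with their optimality.

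The proof in \cite{BBJ} uses second variations at fixed enclosed volume. For $m\ge2$ the volume is itself an infimum, and we work with first variations only. We follow Almgren's idea of passing to a cycle of bounded mean curvature, with a penalization in the spirit of \cite{CL,BBJ}. The main task is to control the tilt, the height and the orientation of such a cycle without any dimensional loss. Section~2 contains the proof, and Section~3 describes the control problem behind it.

\section{The proof: cycles of bounded curvature}

The letters $c,C$ and the symbol $O(\cdot)$ refer to positive universal constants. Norms of matrices and multivectors are Euclidean. We write $P=P_x$ for the orthogonal projection onto the approximate tangent space of $T$ at $x$, and $Q=\mathrm{Id}-P$. A plane is written $L=(\omega,p)$, where $\omega=\vec L$ and $p$ is the point of $L$ nearest to the origin. With $P_\omega,Q_\omega$ the corresponding projections, put
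\[
z=P_\omega x,\qquad w=Q_\omega x-p,\qquad \sigma=\langle\vec T,\omega\rangle .
\]
Thus $|w|=\dist(x,L)$ and $|\vec T-\omega|^2=2(1-\sigma)$. We identify the range of $P_\omega$ with $\R^n$. The interior product satisfies $|\iota_e\vec T|=|Pe|$ and $|\iota_e\omega|=|P_\omega e|$, so
\begin{align}\label{angle}
\big||Pe|-|P_\omega e|\big|\le|e|\,|\vec T-\omega|\qquad(e\in\R^N).
\end{align}

Let $\alpha$ be a smooth $n$-form with $e^{|x|^2/2}|\alpha|$ bounded, and let $F(T)<\infty$. Applying $T=\partial S$ to cutoffs of $\alpha$ gives
\begin{align}\label{cal}
|d\alpha|\le(2\pi)^{-(n+1)/2}e^{-|x|^2/2}\quad\Longrightarrow\quad |T(\alpha)|\le V(T).
\end{align}
The forms $\Phi\big(-\sqrt{s+|Q_\omega x|^2}\big)\,d\gamma^n(z)$, with $s\downarrow0$, show that $V(L)\ge\Phi(-|p|)$. A half-plane bounded by $L$ and pointing away from the origin gives equality. We shall also use the $L^1$ Poincar\'e inequality \cite{Pis}: for $\Theta\in BV_{\rm loc}(\R^n)\cap L^1(\gamma^n)$ with mean $\bar\Theta$,
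\begin{align}\label{L1}
\int|\Theta-\bar\Theta|\,d\gamma^n\le\sqrt{\pi/2}\int|\nabla\Theta|\,d\gamma^n ,
\end{align}
where the right side is understood as a weighted total variation.

Let $T\neq0$ be a cycle with $F=F(T)<\infty$. Expectations and variances refer to $\mu=\gamma_T/F$. We say that $T$ \emph{has curvature $\xi$ bounded by $\lambda$} if $\xi$ is a Borel vector field with $P\xi=0$, $|\xi|\le\lambda$, and
\begin{align}\label{stein}
\E\big[\tr(P\nabla X)-x\cdot X\big]=-\E[\xi\cdot X]\qquad\text{for all }X\in C_c^\infty(\R^N;\R^N).
\end{align}
For a plane, $\xi=p$. We put
\[
\delta=\log F+\tfrac12\E|\xi|^2,\qquad \eta=\log F+\tfrac12\lambda^2\ge\delta,\qquad\bar\xi=\E\xi .
\]

We need two consequences of \eqref{stein}. First, the field $X=xe^{|x|^2/4}\chi(|x|)$, with $\chi$ a nonincreasing cutoff, gives $\E[(|x|^2/2-\lambda|x|-n)e^{|x|^2/4}\chi]\le0$. Hence $\E e^{|x|^2/4}<\infty$, and \eqref{stein} extends to smooth $X$ such that $X$ and $\nabla X$ grow polynomially. In particular $\E x=\bar\xi$. Second, the varifold of $T$ has Euclidean mean curvature $\xi-Qx$, of norm at most $\lambda+|x|$. Its multiplicity is at least one, so the monotonicity formula \cite[\S17]{Sim} gives a constant $K_T$ such that, for $\mu$-a.e.\ $x$,
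\begin{align}\label{mono}
\mu(B(x,s))\ge s^ne^{-K_T(1+|x|^2)}\qquad(0<s\le1).
\end{align}

For smooth submanifolds, inequality \eqref{lsi} below is Brendle's logarithmic Sobolev inequality \cite{Bre}; see \cite{BK,WXZ} for the noncompact case. We need it for singular cycles and with a remainder, so we give a semigroup proof. Similar uses of an integration by parts identity and of a conditional variance appear in \cite{LNP} and \cite{ELS}.

\begin{lemma}\label{LSI}
Let $T$ have bounded curvature $\xi$. If $f>0$ is smooth, $f$, $1/f$ and $\nabla f$ are bounded, and $\E f=1$, then
\begin{align}\label{lsi}
\E[f\log f]\le\log F+\tfrac12\E[f|\xi|^2]+\tfrac12\E\big[|P\nabla f|^2/f\big].
\end{align}
Moreover, let $x\sim\mu$ and $Z\sim\gamma^N$ be independent. For $0<t<1$ put
\[
Y_t=\sqrt t\,x+\sqrt{1-t}\,Z,\qquad k=\sqrt{t/(1-t)},\qquad e(t)=\E\Var(\xi-kQZ\mid Y_t).
\]
Then $\int_0^1e(t)\,dt\le2\delta$. In particular $\delta\ge0$.
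\end{lemma}

\begin{proof}
In this proof let $x$ have law $f\mu$, and define $e(t)$ with $\xi_f=\xi+P\nabla\log f$ in place of $\xi$. The density of $Y_t$ with respect to $\gamma^N$ is
\[
u_t(y)=(1-t)^{-N/2}e^{|y|^2/2}\,\E\phi_y(x),\qquad \phi_y(x)=\exp\Big(-\frac{|y-\sqrt t\,x|^2}{2(1-t)}\Big).
\]
Differentiating, we get $\nabla\log u_t(Y_t)=\sqrt t\,\E[x-kZ\mid Y_t]$. Applying \eqref{stein} to $f\phi_y$ times a constant vector, we get $\E[kPZ+\xi_f-x\mid Y_t]=0$. Therefore
\[
\nabla\log u_t(Y_t)=\sqrt t\;\E[\xi_f-kQZ\mid Y_t].
\]
Let $H(t)=\E\log u_t(Y_t)$. By convexity of the entropy,
\[
0\le 2H(t)\le t\,\E|x|^2-Nt-N\log(1-t),
\]
so $H$ is finite and $H(0+)=0$. De Bruijn's identity \cite[Chapter 5]{BGL} gives
\[
H'(t)=\frac1{2t}\E|\nabla\log u_t(Y_t)|^2=\frac12\big(\E|\xi_f|^2+mk^2-e(t)\big).
\]
After integration,
\begin{align}\label{ent}
H(t)+\frac m2\log(1-t)+\frac{mt}2=\frac t2\,\E|\xi_f|^2-\frac12\int_0^te .
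\end{align}
With $s=\sqrt{1-t}$ we have
\[
s^mu_t(Y_t)=e^{|Y_t|^2/2}s^{-n}\int\exp\Big(-\frac12\Big|Z-\frac{\sqrt t\,(x'-x)}s\Big|^2\Big)f(x')\,d\mu(x').
\]
Almost surely $T$ has an approximate tangent space at $x$, with multiplicity at least one. The lower limit of this expression as $t\to1$ is then at least $f(x)e^{-|QZ|^2/2}/F$. By \eqref{mono}, its logarithm is bounded below by a fixed multiple of $-(1+|x|^2+|Z|^2)$. Since $\E|QZ|^2=m$, Fatou's lemma shows that the lower limit of the left side of \eqref{ent} is at least $\int f\log f\,d\mu-\log F$. Finally $|\xi_f|^2=|\xi|^2+|P\nabla\log f|^2$. Dropping $e$ gives \eqref{lsi}, and taking $f=1$ gives the second assertion.
\end{proof}

\begin{lemma}\label{tilt}
Let $T$ have curvature $\xi$ bounded by $\lambda$, with $\eta\le1/50$. Every smooth $u:\R^N\to\R$ with $\mu$-median $u_0$ satisfies
\begin{align}\label{poi}
\E(u-u_0)^2\le3\,\E|P\nabla u|^2 .
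\end{align}
Moreover $\Var P+\Var\xi\le C\delta$.
\end{lemma}

\begin{proof}
The first part is a known way of using a small defect in a logarithmic Sobolev inequality; compare \cite{Wan}. For $g\in C_c^\infty$, apply \eqref{lsi} to a multiple of $g^2+s$ and let $s\downarrow0$. This gives
\[
\E\big[g^2\log(g^2/\E g^2)\big]\le2\,\E|P\nabla g|^2+\eta\,\E g^2 .
\]
If $\mu(g\ne0)\le\frac12$, the left side is at least $(\log2)\E g^2$ by Jensen's inequality, so $\E g^2\le3\E|P\nabla g|^2$. Approximate $(u-u_0)_\pm$ by smooth truncations multiplied by cutoffs, and add the two inequalities. We obtain \eqref{poi}. Applied to each coordinate, it also bounds the variance of vector-valued functions.

By Lemma~\ref{LSI} there is $t\in[\frac12,\frac34]$ with $e(t)\le8\delta$. Then $1\le k^2\le3$. Write $\E[\xi-kQZ\mid Y_t]=g(Y_t)$ and set
\[
\bar g(x)=\int g(\sqrt t\,x+\sqrt{1-t}\,y)\,d\gamma^N(y).
\]
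The integrand belongs to $L^2(\gamma^N)$ for $\mu$-a.e.\ $x$, so this Gaussian convolution is smooth on all of $\R^N$. For fixed $x$, expand $\xi-kQZ-g(Y_t)$ in Hermite polynomials of $Z$. Keeping the degrees $0$, $1$ and $2$, we find
\[
\E|\xi-\bar g|^2+k^{-2}\,\E|k^2Q+\nabla\bar g|^2+\tfrac12k^{-4}\,\E|\nabla^2\bar g|^2\le8\delta .
\]
The third term and \eqref{poi} give $\Var(\nabla\bar g)\le C\delta$. The second term then gives $\Var P=\Var Q\le C\delta$. Since $(\nabla\bar g)P=(k^2Q+\nabla\bar g)P$, another use of \eqref{poi} gives $\Var\bar g\le C\delta$. The first term now gives $\Var\xi\le C\delta$.
\end{proof}

Lemma~\ref{tilt} does not see orientations, and it leaves open the possibility of two nearby sheets that cancel. To exclude this we use a dimension-free Gaussian form of Allard's strong constancy lemma \cite{All}. Its proof adapts the obstacle decomposition of Ouyang, Spector and Stockdale \cite{OSS}, which was applied to the Ornstein--Uhlenbeck operator in \cite{CCLZ}. On $\R^n$ let $A=-\Delta+z\cdot\nabla$ and $\mathbf D\phi=(\nabla\phi,\nabla^2\phi)$.

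\begin{lemma}\label{const}
Let $\nu$ be a probability measure on $\R^n$ with $\int e^{|z|^2/4}d\nu<\infty$. Let $b:\R^n\to\R^n\oplus\R^{n\times n}$ be bounded and Borel, and suppose that $\int A\phi\,d\nu=\int b\cdot\mathbf D\phi\,d\nu$ for every polynomial $\phi$. Then, for every $\tau>0$, the density $\rho_\tau$ of $e^{-\tau A}\nu$ with respect to $\gamma^n$ satisfies
\[
\gamma^n\big(|\rho_\tau-1|>\tfrac12\big)\le5\epsilon,\qquad\text{where }\epsilon=\int|b|\,d\nu .
\]
\end{lemma}

\begin{proof}
Integrals and norms below refer to $\gamma^n$. We have $\mathbf DA=\mathbf A\mathbf D$ with $\mathbf A=(A+1)\oplus(A+2)$, and $\|\mathbf D\phi\|_2=\|A\phi\|_2$ by Bochner's formula. Let $G$ be the density of $e^{-\tau\mathbf A}(b\nu)$. The Mehler kernel with pole $z$ has $L^2$ norm at most $C_{\tau,n}e^{|z|^2/4}$, so $\rho_\tau,G\in L^2$. Moreover
\[
\|G\|_1\le\epsilon,\qquad\int\rho_\tau A\phi=\int G\cdot\mathbf D\phi .
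\]
Let $u$ minimize the coercive convex functional $\frac12\|\mathbf A^{1/2}u\|_2^2+\int|u|-\int G\cdot u$ over vector-valued $u\in W^{1,2}(\gamma^n)$. Put $\Omega=\{u\ne0\}$. The Euler--Lagrange equation is
\[
\mathbf Au=G-g,\qquad|g|\le1,\qquad g=u/|u|\ \text{ on }\Omega .
\]
Thus $u\in W^{2,2}_{\rm loc}$, and its first and second derivatives vanish a.e.\ outside $\Omega$. In particular $g=G$ there. The pairing of $\mathbf Au$ with $u/\sqrt{s+|u|^2}$ is nonnegative. Letting $s\downarrow0$ we get $\gamma^n(\Omega)\le\int_\Omega|G|\le\epsilon$, and then $\|g\|_2^2\le\|g\|_1\le\|G\|_1\le\epsilon$.

Every polynomial $\psi$ is the sum of a constant and of $A\phi$ for some polynomial $\phi$. Hence
\[
\Big|\int(\rho_\tau-1)\psi-\int u\cdot\mathbf D\psi\Big|=\Big|\int g\cdot\mathbf D\phi\Big|\le\sqrt\epsilon\,\|\psi\|_2 .
\]
Polynomials are dense in $W^{2,2}(\gamma^n)$, so the bound holds for $\psi\in C_c^\infty$. Thus $\|\rho_\tau-1-\mathbf D^*u\|_2^2\le\epsilon$, where the formal adjoint $\mathbf D^*$ is a differential operator of order two. Since $\mathbf D^*u=0$ a.e.\ outside $\Omega$, Chebyshev's inequality finishes the proof.
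\end{proof}

\begin{lemma}\label{rigid}
There is a universal $\eta_0\in(0,1/50]$ with the following property. If $T$ has curvature $\xi$ bounded by $\lambda$ and $\eta\le\eta_0$, then some plane $(\omega,p)$ satisfies
\[
|p|^2\le\E|\xi|^2,\qquad\E\big(|\vec T-\omega|^2+|w|^2\big)\le C\delta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{tilt} and averaging, there is a point $x_0$ with $P_{x_0}\xi(x_0)=0$ and
\[
\E|P-P_{x_0}|^2+|\xi(x_0)-\bar\xi|^2\le C\delta.
\]
Take $\omega=\pm\vec T(x_0)$, with the sign to be fixed later, and $p=Q_\omega\bar\xi$. Then $\E w=0$. Since $|P_\omega\bar\xi|\le|\bar\xi-\xi(x_0)|$,
\begin{align}\label{pxi}
\E|\xi|^2-|p|^2=\E|\xi-p|^2=\Var\xi+|P_\omega\bar\xi|^2\le C\delta .
\end{align}
The affine map $x\mapsto(w,p\cdot w)$ has mean zero. Its tangential derivative has squared norm $|Q_\omega P|^2+|Pp|^2\le|P-P_\omega|^2+|\xi-p|^2$. By \eqref{poi} and the Cauchy--Schwarz inequality, the function $q=|w|^2+(p\cdot w)^2$ therefore satisfies
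\begin{align}\label{q}
\E q+\E|P\nabla q|\le C\delta .
\end{align}
Also $1-|\sigma|\le|P-P_\omega|^2$, because $|\sigma|$ is the product of the cosines of the principal angles. It remains to control the sign of $\sigma$.

Put $J=Fe^{|p+w|^2/2}$, so that $J\,d\mu=(2\pi)^{-n/2}e^{-|z|^2/2}d\|T\|$. By \eqref{pxi} we have $\log F+|p|^2/2=O(\delta)$. Hence
\begin{align}\label{J}
c\le J\le C\quad\text{and}\quad J=1+p\cdot w+O(q+\delta)\qquad\text{on }\{q\le2\}.
\end{align}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Summing over the points of $T$ above $z\in\R^n$, counted with multiplicity, define
\[
K(z)=\sum\mathbf 1_{\{q\le1\}},\qquad K'(z)=\sum\mathbf 1_{\{1<q<2\}},\qquad\Theta(z)=\sum\chi(q)\operatorname{sign}\sigma .
\]
By the area formula, $K\gamma^n$, $K'\gamma^n$ and $\Theta\gamma^n$ are the images under $P_\omega$ of
\[
|\sigma|J\mathbf 1_{\{q\le1\}}\,\mu,\qquad|\sigma|J\mathbf 1_{\{1<q<2\}}\,\mu,\qquad\sigma J\chi(q)\,\mu .
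\]
So $K'=0$ outside a set of measure $C\delta$. Where $K'=0$, the number $\Theta$ is an integer of the same parity as $K$.

As a current, $\Theta$ is the projection of $\chi(q)T$, and $P_\omega$ is proper on the support of the latter. Since $\partial T=0$, we get $\int|\nabla\Theta|\,d\gamma^n\le C\,\E|P\nabla q|\le C\delta$. By \eqref{L1} there is an integer $j$ such that
\[
|\bar\Theta-j|\le C\delta,\qquad\gamma^n(\Theta\ne j)\le C\delta .
\]

We claim that $j$ is odd. Let $\nu$ be the law of $z$ under $\mu$. Applying \eqref{stein} to $X=\nabla\phi(z)$ shows that Lemma~\ref{const} applies with
\[
b=\E\big[(P_\omega\xi,\,-P_\omega QP_\omega)\mid z\big],\qquad\epsilon\le\E|\xi-p|+\E|P-P_\omega|\le C\sqrt\delta .
\]
By \eqref{q} and \eqref{J}, the total variation of $\nu-K\gamma^n$ is at most $\E\big|1-|\sigma|J\mathbf 1_{\{q\le1\}}\big|\le C\sqrt\delta$. Thus $\limsup_{\tau\to0}\|\rho_\tau-K\|_{L^1(\gamma^n)}\le C\sqrt\delta$. As $K$ is integer valued, Lemma~\ref{const} gives $\gamma^n(K\ne1)\le C\sqrt\delta$. For small $\eta_0$ the conditions $K=1$, $K'=0$ and $\Theta=j$ hold together on a set of positive measure, which proves the claim.

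Choose the sign of $\omega$ so that $j\ge1$. By \eqref{J}, the inequality $J\chi(q)\le1+p\cdot w+C(q+\delta)$ holds everywhere. Consequently
\[
\E\big[(1-\sigma)J\chi(q)\big]=\E[J\chi(q)]-\bar\Theta\le C\delta .
\]
Since $J\chi(q)\ge c$ on $\{q\le1\}$ and $\mu(q>1)\le C\delta$, we conclude that $\E(1-\sigma)\le C\delta$.
\end{proof}

\subsection{The proof of the excess estimate}\label{proof}
Let $T_0\ne0$ be a cycle with $F_0=F(T_0)<\infty$, and let $a=a(T_0)$. If $F_0>11/10$, then $\Exc(T_0)\le5F_0\le55\Def(T_0)$. Assume from now on that $F_0\le11/10$. We prove slightly more than \eqref{exc}: there is a plane $L=(\omega,p)$ such that
\begin{align}\label{strong}
F(L)\ge\tfrac45F_0,\qquad\int\big(|\vec T_0-\omega|^2+\min\{1,|w|^2\}\big)d\gamma_{T_0}\le C(1+a^2)\Def(T_0).
\end{align}

\smallskip\noindent\emph{Step 1: a penalized area.}
Put
\[
\Lambda^2=4+2\log(1/F_0),\qquad\varepsilon=c_0/\Lambda^2 .
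\]
Here $c_0$ is a small universal constant, and the constants $C$ in Steps 1--4 do not depend on it. Let $\mathcal P$ be the compact set of planes with $F(L)\ge\frac45F_0$. These satisfy $|p|\le\Lambda$. With $\psi=e^{-|w|^2/2}$, define
\[
B(T)=\max_{L\in\mathcal P}\int\sigma\psi\,d\gamma_T\in[0,F(T)].
\]
The identity $1-\sigma\psi=(1-\psi)+\psi(1-\sigma)$ shows that
\begin{align}\label{comp}
c\big(|\vec T-\omega|^2+\min\{1,|w|^2\}\big)\le1-\sigma\psi\le|\vec T-\omega|^2+|w|^2 .
\end{align}
Identifying vectors with covectors, we have $\int\sigma\psi\,d\gamma_T=T(\alpha_L)$, where
\[
\alpha_L=(2\pi)^{-n/2}e^{-|x|^2/2}\psi\,\omega,\qquad d\alpha_L=-(2\pi)^{-n/2}e^{-|x|^2/2}\beta_L\wedge\omega,\qquad\beta_L=(p+2w)\psi .
\]
Note that $\beta_L\perp\omega$ and $|\beta_L|\le3\Lambda$. Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $(-\infty,\frac9{10}]$ and $\zeta=1$ on $[1,\infty)$, and set
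\[
G(T)=F(T)-\varepsilon\,\zeta\big(F(T)/F_0\big)\big(F(T)-B(T)\big)\ \ge\ (1-\varepsilon)F(T).
\]
As a function of $(F,B)$ on $\{0\le B\le F\}$, this has partial derivatives
\[
G_F=1-\varepsilon\zeta-\varepsilon\zeta'\,(F-B)/F_0=1+O(\varepsilon),\qquad G_B=\varepsilon\zeta .
\]

It suffices to prove $G(T_0)\ge e^{-a^2/2}$. Indeed, this says that $\varepsilon(F_0-B(T_0))\le\Def(T_0)$. It also gives $F_0\ge e^{-a^2/2}$, hence $\Lambda^2\le4+a^2$. Then \eqref{strong} follows from \eqref{comp}.

We may thus suppose $G(T_0)<1$. Let
\[
U(s)=\Phi\big(-\sqrt{2\log(1/s)}\big)\quad(0<s<1),
\]
and put $U(0)=0$ and $U=\frac12$ on $[1,\infty)$. We have to show that $V(T_0)\le U(G(T_0))$.

\smallskip\noindent\emph{Step 2: selection of a cycle.}
Consider the cycles with $F(T)\le2$ and $V(T-T_0)<\infty$, with the metric $V(T-T')$. Convergence in this metric implies convergence as currents, so $F$ is lower semicontinuous. The space is complete. Indeed, along a rapidly Cauchy subsequence the fillings of the successive differences can be summed, and the limit is a cycle by the Federer--Fleming closure theorem. By \eqref{cal}, $B$ is Lipschitz. As $G_F>0$, the nonnegative function $U\circ G$ is lower semicontinuous.

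Fix $0<\kappa<1$. Ekeland's variational principle \cite{Eke} gives a cycle $T$ such that, for all $T'$ in the space,
\begin{align}\label{eke}
U(G(T))+\kappa V(T-T_0)\le U(G(T_0)),\qquad U(G(T'))\ge U(G(T))-\kappa V(T'-T).
\end{align}
If $T=0$ for every $\kappa$, the first inequality finishes the proof. Suppose that $T\ne0$. Then $G(T)=e^{-R^2/2}$ with $0<R<\infty$, and $F=F(T)<2$. We shall reach a contradiction.

For $X\in C_c^\infty$ let $T^t$ be the image of $T$ under $x\mapsto x+tX(x)$. As $t\downarrow0$, the homotopy formula gives
\[
V(T^t-T)\le(2\pi)^{-1/2}\,tF\,\E|QX|+o(t).
\]
The derivative of $F(T^t)$ at $0$ is $F\,\E[\tr(P\nabla X)-x\cdot X]$. That of $T^t(\alpha_L)$ is $T(\iota_Xd\alpha_L)$, because $\partial T=0$. Since $\partial_tT^t(\alpha_L)$ is continuous in $(t,L)$, the right derivative of $B(T^t)$ is the maximum of these derivatives over the set $\mathcal M\subset\mathcal P$ of planes attaining $B(T)$. Finally $U'(G(T))=1/(\sqrt{2\pi}R)$. So \eqref{eke} yields
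\begin{align}\label{EL}
-G_F\,\E\big[\tr(P\nabla X)-x\cdot X\big]+\varepsilon\zeta\min_{L\in\mathcal M}\E\langle\beta_L\wedge\omega,X\wedge\vec T\rangle\le\kappa R\,\E|QX| .
\end{align}
Apply this to $\pm X$, and recall that $|X\wedge\vec T|=|QX|$. By $L^1$--$L^\infty$ duality, $T$ has a curvature $\xi$ bounded by
\[
\lambda=(\kappa R+3\varepsilon\zeta\Lambda)/G_F .
\]
The first term of \eqref{EL} equals $G_F\E[\xi\cdot X]$. In this form the inequality extends by density to $X\in L^1(\mu)$. Taking $X=\xi$, we find $L=(\omega,p)\in\mathcal M$ with
\begin{align}\label{EL2}
G_F\,\E|\xi|^2+\varepsilon\zeta\,\E\langle\beta_L\wedge\omega,\xi\wedge\vec T\rangle\le\kappa R\,\E|\xi| .
\end{align}

If $F\le\frac9{10}F_0$, then $G(T)=F$ and $\lambda=\kappa R$. This gives $\delta\le(\kappa^2-1)R^2/2<0$, contrary to Lemma~\ref{LSI}. Hence $F>\frac9{10}F_0$. It follows that
\[
R\le\Lambda,\qquad\lambda\le R+C\varepsilon\Lambda\le2\Lambda,\qquad\log F\le-R^2/2+2\varepsilon .
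\]
Therefore $0\le\delta\le\eta\le Cc_0$, and Lemmas~\ref{tilt} and~\ref{rigid} apply. The plane given by Lemma~\ref{rigid} has area at least $Fe^{-\delta}>\frac45F_0$, so it lies in $\mathcal P$. By \eqref{comp},
\begin{align}\label{FB}
F-B(T)\le CF\delta .
\end{align}

\smallskip\noindent\emph{Step 3: the maximizing plane.}
From now on $\omega,p,w,\sigma,\psi$ refer to the plane in \eqref{EL2}. We claim that
\begin{align}\label{best}
\E|\vec T-\omega|^2+\E|w|^2+|\E w|\le C\delta .
\end{align}
By \eqref{FB} we have $\E(1-\sigma\psi)\le C\delta$. With \eqref{comp}, this bounds the first term and shows that a median of $|w|$ is at most $C\sqrt\delta$. By \eqref{angle}, the tangential gradient of $\sqrt{s+|w|^2}$ is at most $|\vec T-\omega|$. Applying \eqref{poi} and letting $s\downarrow0$ bounds the second term.

For the third term we first show that the constraint defining $\mathcal P$ is inactive. Shrinking $p$ preserves this constraint, so maximality gives $\E[\sigma\psi\,p\cdot w]\ge0$. We have $\E[\sigma\psi]\ge\frac12$ and $\Var(\sigma\psi)\le C\delta$, while Lemma~\ref{tilt} gives
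\[
\Var(p\cdot w)\le3\,\E|Pp|^2\le3\,\E|p-\xi|^2\le3|p-\bar\xi|^2+C\delta .
\]
Hence $p\cdot(\bar\xi-p)=\E[p\cdot w]\ge-C\sqrt\delta\,|\bar\xi-p|-C\delta$, and so
\[
|\bar\xi|^2-|p|^2=2p\cdot(\bar\xi-p)+|\bar\xi-p|^2\ge-C\delta .
\]
Thus $F(L)\ge Fe^{-C\delta}>\frac45F_0$. We may therefore vary $p$ freely in $\omega^\perp$, which gives $\E[\sigma\psi w]=0$. Since $(1-\sigma\psi)|w|\le|w|^2+1-\sigma$, we get $|\E w|=|\E[(1-\sigma\psi)w]|\le C\delta$. This proves \eqref{best}.

\smallskip\noindent\emph{Step 4: the contradiction.}
As $\xi\perp\vec T$ and $\beta_L\perp\omega$, inequality \eqref{angle} gives
\[
\langle\beta_L\wedge\omega,\xi\wedge\vec T\rangle=\sigma\,\beta_L\cdot\xi-\langle\iota_\xi\omega,\iota_{\beta_L}\vec T\rangle=\beta_L\cdot\xi+O\big(\Lambda^2|\vec T-\omega|^2\big).
\]
Also $\beta_L=p+2w+O(\Lambda|w|^2)$. From \eqref{best}, \eqref{angle} and $\Var\xi\le C\delta$ we obtain
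\[
|\E[w\cdot\xi]|\le C\Lambda\delta,\qquad|P_\omega\bar\xi|^2\le\E|P_\omega\xi|^2\le C\Lambda^2\delta .
\]
Since $p=\bar\xi-P_\omega\bar\xi-\E w$, these estimates yield
\[
\E\langle\beta_L\wedge\omega,\xi\wedge\vec T\rangle=p\cdot\bar\xi+O(\Lambda^2\delta)=\E|\xi|^2+O(\Lambda^2\delta).
\]
By \eqref{FB}, $G_F+\varepsilon\zeta\ge1-C\varepsilon\delta$. As $\varepsilon\Lambda^2=c_0$, inequality \eqref{EL2} now gives
\[
\E|\xi|^2\le\kappa R\,\E|\xi|+Cc_0\delta,\qquad\text{hence}\qquad\tfrac12\E|\xi|^2\le\tfrac12\kappa^2R^2+Cc_0\delta .
\]
By \eqref{FB} again, $G(T)\ge(1-C\varepsilon\delta)F$, so $\log F\le-R^2/2+Cc_0\delta$. Adding the last two bounds, we find
\[
\delta\le-\tfrac12(1-\kappa^2)R^2+Cc_0\delta .
\]
Since $\delta\ge0$ and $R>0$, this is impossible when $Cc_0\le1$. This proves \eqref{strong} and \eqref{exc}. \qed

\subsection{Optimizers and near optimizers}
Planes have zero deficit. Conversely, if $\Def(T)=0$, then $F(T)\le1$ and \eqref{strong} applies. It shows that $T$ is carried by a plane $L$ and has the same orientation. By the constancy theorem $T=jL$ with $j\ge1$, and $F(L)\ge\frac45F(T)$ forces $j=1$.

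We turn to \eqref{asy}. Let $V(T)\le\frac12$, and define $F_a$, $r$ and $s\ge0$ by
\[
F_a=e^{-a^2/2},\qquad r=\frac1{2+a},\qquad\Def(T)=r^2s^2F_a .
\]
We must show that $\As(T)\le CsF_a$. The usual Gaussian tail bounds give
\begin{align}\label{tail}
crF_a\le V(T)=\Phi(-a)\le CrF_a .
\end{align}
Since $\As(T)\le2V(T)$, we may assume $s\le c_1r$ for a small universal $c_1$. Then $F(T)\le(1+c_1^2)F_a\le11/10$. By \eqref{strong} there is a plane $L=(\omega,p)$ with $F(L)\ge\frac45F_a$, hence $|p|\le1/r$, and
\[
\int\big(|\vec T-\omega|^2+\min\{1,|w|^2\}\big)d\gamma_T\le Cs^2F_a .
\]
Put $\theta=s^2F_a/r^2$. Chebyshev's inequality, \eqref{angle} and the Cauchy--Schwarz inequality give
\[
\gamma_T(|w|>r)\le C\theta,\qquad\int_{\{|w|>r\}}\big|P\nabla|w|\big|\,d\gamma_T\le Cr\theta .
\]
By slicing, there is $\rho\in(r,2r)$ such that the restriction $T_1$ of $T$ to $\{|w|<\rho\}$ is locally integral and $F(\partial T_1)\le C\theta$.

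Let $T_2$ be the orthogonal projection of $T_1$ onto $L$. The maps $x\mapsto x-tw$, $0\le t\le1$, are $1$-Lipschitz and form a proper homotopy on $\{|w|\le2r\}$. There they increase the Gaussian weight by a factor at most $1+C|w|/r\le C$. Since $\int|w|\,d\gamma_{T_1}\le CsF_a$, the homotopy formula gives
\[
T_1-T_2=\partial S+S',\qquad F(S)\le CsF_a,\qquad F(S')\le C\theta,
\]
and moreover
\[
F(T_2)\le(1+Cc_1)F_a,\qquad F(\partial T_2)\le C\theta .
\]
The current $T_2$ is $L$ multiplied by an integer-valued function. Let $j$ be an integer median of this function. By \eqref{L1}, $F(T_2-jL)\le C\theta$. So the cycle
\[
T'=T-jL-\partial S=(T-T_1)+S'+(T_2-jL)
\]
has $F(T')\le C\theta<F_a$. If $T'\ne0$, then $\Def(T')\ge0$ gives $a(T')>a$, and the tail bound gives $V(T')\le CrF(T')\le CsF_a$. In all cases
\[
V(T-jL)\le CsF_a .
\]
For small $c_1$, \eqref{tail} excludes $j=0$, and $\frac45|j|F_a\le F(jL)\le(1+Cc_1)F_a$ excludes $|j|\ge2$. Hence $jL$ is a plane, and $|\Phi(-|p|)-\Phi(-a)|\le V(T-jL)$. Translating this plane radially to distance $a$ from the origin sweeps out the volume $|\Phi(-|p|)-\Phi(-a)|$. Thus $\As(T)\le2V(T-jL)\le CsF_a$, which is \eqref{asy}. \qed

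\subsection{Sharpness}
Let $m\ge2$ and $a\ge1$, and write $x=(z,y)\in\R^n\times\R^m$. Fix once and for all a nonzero $k\in C_c^\infty(\R)$, and put $E_k=\int(k')^2d\gamma^1$. Let $T_s$ be the graph of
\[
h_s(z)=a\big(\cos(sk(z_1)),\ \sin(sk(z_1)),\ 0,\dots,0\big).
\]
We let $s\downarrow0$ with $a,n,m$ fixed. Then $V(T_s-T_0)\to0$, so $a(T_s)\to a$, and
\begin{align}\label{area}
F(T_s)=F_a\big(1+\tfrac12a^2s^2E_k\big)+o(s^2).
\end{align}
The last assertion of Theorem~\ref{main} follows once we show that, for small $s$,
\begin{align}\label{three}
\Def(T_s)\le Cs^2F_a,\qquad\Exc(T_s)\ge ca^2s^2F_a,\qquad\As(T_s)\ge casF_a .
\end{align}

For the first bound we estimate $V(T_s)$ from below by \eqref{cal}. We write the form for $n=1$; in general one takes its exterior product with $d\gamma^{n-1}(z_2,\dots,z_n)$. Let $\rho=|y|$. Choose a smooth $0$-homogeneous function $\vartheta$ on $\R^m\setminus\{0\}$ with $|\nabla\vartheta|\le1/\rho$, equal to $\arcsin(y_2/\rho)$ near the positive $y_1$-axis. For $b\in C_c^\infty(0,\infty)$ and small $s$, set
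\[
\phi(z,\rho)=\varphi(z)k'(z)b(\rho),\qquad M(z,\rho)=\sqrt{\varphi(z)^2\varphi(\rho)^2-s^2\rho^{-2}|\nabla\phi|^2},
\]
\[
\alpha=\Big(\int_\rho^\infty M(z,t)\chi_0(t)\,dt\Big)dz+s\phi\,d\vartheta .
\]
Here $\chi_0$ is smooth with values in $[0,1]$, vanishes near $0$ and equals $1$ on $[1,\infty)$. As $dz$, $d\rho$ and $d\vartheta$ are orthogonal, $|d\alpha|\le\varphi(z)\varphi(\rho)$. Hence
\[
V(T_s)\ge T_s(\alpha)=\Phi(-a)+s^2\Big(b(a)E_k-\frac12\int_a^\infty\frac{E_k(b')^2+E_k'b^2}{\rho^2\varphi(\rho)}\,d\rho\Big)+o(s^2),
\]
where $E_k'=\int(k''-zk')^2d\gamma^1$. For $b=\rho\varphi(\rho)$ we have
\[
\int_a^\infty\frac{(b')^2}{\rho^2\varphi}\,d\rho\le\int_a^\infty(\rho^2-1)\varphi\,d\rho=a\varphi(a),\qquad\int_a^\infty\frac{b^2}{\rho^2\varphi}\,d\rho=\Phi(-a).
\]
Cut this $b$ off near zero and far enough out. For small $s$ we obtain
\[
V(T_s)\ge\Phi(-a)+s^2\big(\tfrac12a\varphi(a)E_k-C\Phi(-a)\big).
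\]
Now $I'(\Phi(-a))=a$ and $a\Phi(-a)\le\varphi(a)$. Comparing with \eqref{area}, the terms in $a^2E_k$ cancel, and the first bound in \eqref{three} follows.

One coordinate of $\vec T_s$ equals $ask'(z_1)+o(s)$, uniformly in $z$. Its variance gives the second bound.

For the third, choose $\ell\in C_c^\infty(\R^n)$ with $|\ell|\le1$, orthogonal in $L^2(\gamma^n)$ to affine functions, and with $\int\ell(z)k(z_1)\,d\gamma^n\ge c$. A fixed function of $z_1$ times a cutoff in the other variables will do. With $\chi$ as in the proof of Lemma~\ref{rigid}, a small universal multiple of
\[
\alpha'=\varphi(a)\,y_2\,\chi\big(a|y-ae_1|\big)\,\ell(z)\,d\gamma^n(z)
\]
is admissible in \eqref{cal}. This form vanishes on every plane close to $T_0$, while $T_s(\alpha')\ge casF_a$ for small $s$. Since $\As(T_s)\to0$, planes that almost attain $\As(T_s)$ converge to $T_0$. This gives the third bound and completes the proof of Theorem~\ref{main}. \qed

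\section{Concluding remarks}

We explain informally how the function $U\circ G$ arises. The filling volume is the value of a control problem. The state is a cycle $T$, the control is a velocity field $X$, and the aim is to reach the zero cycle. The running cost is the swept volume $(2\pi)^{-1/2}\int|QX|\,d\gamma_T$. A nonnegative function $W$ should dominate $V$ if, from every nonzero state, some control decreases $W$ at least as fast as cost accumulates:
\begin{align}\label{HJ}
\sup_X\ \frac{-\frac{d}{dt}W(T^t)\big|_{t=0+}}{(2\pi)^{-1/2}\int|QX|\,d\gamma_T}\ \ge\ 1 .
\end{align}
Ekeland's principle makes this verification rigorous without constructing any trajectory.

As in \cite{BI}, a candidate is read off from the expected optimizers. On planes $V=U(F)$, which suggests $W=U\circ F$. In the region $F<1$, condition \eqref{HJ} then becomes $\|\xi\|_\infty^2\ge2\log(1/F)$, and this follows from $\delta\ge0$. Up to this point the argument is Almgren's, with Brendle's inequality in place of his area bound for cycles of bounded mean curvature.

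For stability we subtract $\varepsilon$ times the excess from $F$. Step 4 shows that the resulting error in \eqref{HJ} is at most $C\varepsilon\Lambda^2\delta$, on a scale where the available margin is $\delta$. This is why the linear bound in Lemma~\ref{rigid} is needed, and why $\varepsilon$ has order $1/(1+a^2)$.

Integer multiplicities are essential: by the strict concavity of $I$, a plane with multiplicity in $(0,1)$, filled by the corresponding multiple of a half-plane, would have negative deficit. We have not tried to optimize the universal constants, and we make no claim that the volume factor in \eqref{asy} is optimal when $m=1$.

\end{document}
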